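# FEW INEQUALITIES CERTIFY THAT A POLYTOPE IS SMALL

Claude

*Autonomous unpublished manuscript*

We show that if a system of linear inequalities defines a full-dimensional polytope $X$ in $R^n$, then at most $2n$ of the inequalities confine their solutions to a simplex that has volume at most $(22\sqrt n)^n\operatorname{vol}X$ and lies in a copy of $X$ dilated by $176n$. For $1\le k\le n$, some subsystem of at most $2n+k$ inequalities has a solution set of diameter at most $4000(n/k)^2\sqrt n\operatorname{diam}X$. The first two bounds are optimal apart from the constants 22 and 176, and the third has the optimal order when $k$ is proportional to $n$. The first bound determines the exponent in the quantitative Helly theorem for volume.

**1. Introduction.** Let $A$ be an $n\times m$ matrix with nonzero columns, where $n\ge2$, and let

$$X=\{x\in R^n: A^Tx\le u\}. \tag{1}$$

Throughout, $X$ is assumed to be bounded and to have nonempty interior.

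Burrell and Todd [7] showed that the ellipsoid method can supply, with each ellipsoid, a proof that the ellipsoid contains $X$. The proof consists of nonnegative weights on the inequalities, together with dual vectors that certify lower bounds. They compared it with the proof available in the method of Levin and Yamnitsky [13], whose simplices have the form

$$S=\{x: CA^Tx\le Cu\}, \tag{2}$$

where $C$ is nonnegative and has $n+1$ rows. Either proof convinces a skeptic that $X$ is small, but either may involve all $m$ inequalities.

We ask how many inequalities the skeptic has to see. Infeasibility of a system can always be demonstrated with $n+1$. Boundedness may require $2n$, as the cube shows. How much must be lost if only $2n$ inequalities, or a few more, are used to bound the size of $X$?

This is the quantitative Helly problem of Bárány, Katchalski, and Pach [2]. For an index set $I$, let $X_I$ be the solution set of the inequalities indexed by $I$. It was shown in [2] that some $I$ with $|I|\le2n$ has $\operatorname{vol}X_I/\operatorname{vol}X\le n^{2n^2}$. Naszódi [14] reduced this ratio to $O(n)^{2n}$ and showed that $\Omega(n)^{n/2}$ can be necessary. Brazitikos [4] obtained $O(n)^{3n/2}$.

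For the ratio of diameters, the order $\sqrt n$ was conjectured in [2]. Ivanov and Naszódi [10] obtained $O(n^3)$ by placing $X_I$ in a dilated copy of $-X$, and Almendra-Hernández, Ambrus, and Kendall [1] reduced the dilation factor to $2n^2$. Allowing a larger constant multiple of $n$ inequalities, Brazitikos [5] obtained the diameter ratio $O(n^{3/2})$. These are the best earlier bounds known to us.

We prove the following.

(i) Some $I$ with $|I|\le2n$ has $\operatorname{vol}X_I\le(22\sqrt n)^n\operatorname{vol}X$.

(ii) For the same $I$ and some $z\in X$, the set $X_I-z$ lies in both $176n(X-z)$ and $176n(z-X)$. Hence the diameter ratio is at most $176n$ in every norm.

(iii) If $E$ is any ellipsoid containing $X$ and $1\le k\le n$, then for some $I$ with $|I|\le2n+k$, the set $X_I$ lies in $E$ dilated about its center by $4000(n/k)^2\sqrt n$.

Statement (i) closes the gap between the exponents $n/2$ and $3n/2$, and the order of the factor in (ii) is also optimal. Statement (iii) gives the conjectured diameter ratio $O(\sqrt n)$ with $(2+\epsilon)n$ inequalities, for each fixed $\epsilon>0$. We do not prove the conjecture for exactly $2n$ inequalities, where our bound is $O(n)$.

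As in [14], we first choose inequalities that form a cone, and then close the cone with a basic dual vector. The difficulty is that the closing inequality may lie far away. We control its position while the cone is being chosen, by means of an inscribed ellipsoid whose center is drawn toward large values of the slacks chosen so far. If each new inequality is normalized at this moving center, it increases a suitable potential by at most $\ln2$.

This estimate is the subject of §2. We prove (i) and (ii) in §3, and (iii) in §4. The construction for (i) and (ii) is collected as an algorithm in §5. In §6 we pass to general convex sets and to Steinitz's theorem. The lower bounds are in the Appendix.

We write $a_i$ for the $i$th column of $A$, and $s_i(x)=u_i-a_i^Tx$ for the $i$th component of the slack vector $s(x)$. The norm is Euclidean, and $U$ is its unit ball. Statements (i)–(iii) are affinely invariant. We therefore assume, unless another choice is indicated, that $U$ is the ellipsoid of largest volume in $X$.

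**2. Ellipsoids contained in the feasible region.** Let $G$ be symmetric and positive definite. The ellipsoid $z+GU$ lies in $X$ exactly when $\|Ga_i\|\le s_i(z)$ for all $i$. For an affine function $f$, define

$$\psi(f)=\max\{\ln\det G+f(z): \|Ga_i\|\le s_i(z)\text{ for all }i\}. \tag{3}$$

The maximum is attained, since $X$ is compact and $\ln\det G\to-\infty$ as $G$ approaches a singular matrix. Fix an optimal pair $(z,G)$, and call $z$ the *center for* $f$. It is an interior point of $X$. The function $\psi$ is modeled on the logarithmic Laplace transform that defines the entropic barrier of Bubeck and Eldan [6].

We have $\psi(0)=0$, and $\psi(f)\le\psi(g)$ whenever $f\le g$ on $X$. Suppose that $f\ge0$ on $X$, and let $x^*$ maximize $f$ over $X$. The ellipsoid $(x^*+U)/2$ lies in $X$, and $f(x^*/2)\ge f(x^*)/2$. Hence

$$\psi(f)\ge\tfrac12\max_Xf-n\ln2. \tag{4}$$

Problem (3) is convex and strictly feasible, so it has multipliers $\lambda_i\ge0$, which vanish unless $\|Ga_i\|=s_i(z)$. Put $D=\operatorname{diag}(\lambda_i/s_i(z))$. Stationarity in $z$ and $G$ gives

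$$\nabla f=A\lambda,\qquad 2G^{-1}=G(ADA^T)+(ADA^T)G.$$

The map $W\mapsto GW+WG$ is injective, so $ADA^T=G^{-2}$. Thus the shape matrix has the form used in [7]. With $c_i=\lambda_is_i(z)$ and $v_i=Ga_i/s_i(z)$, we obtain

$$\|v_i\|=1\text{ if }c_i>0,\qquad \sum_ic_iv_iv_i^T=I_n,\qquad \sum_ic_i=n,\qquad \sum_ic_iv_i=G\nabla f. \tag{5}$$

For $f=0$ these are John's conditions [12]. Our first result says that moving the center is costly. For $f=0$, estimates of this kind go back to Tarasov, Khachiyan, and Erlikh [17].

**PROPOSITION 2.1.** *Let $(z',G')$ be feasible in (3), and let $\rho=\|G^{-1}(z'-z)\|$. Then*

$$\ln\det G'+f(z')\le\psi(f)-\rho+\ln(1+\rho).$$

**PROOF.** We use only indices with $c_i>0$. Put $\tau_i=v_i^TG^{-1}(z'-z)$. By (5),

$$|\tau_i|\le\rho,\qquad \sum_ic_i\tau_i^2=\rho^2,\qquad f(z')-f(z)=\sum_ic_i\tau_i.$$

Also $s_i(z')=(1-\tau_i)s_i(z)$, so $\tau_i<1$. Let $Q=G^{-1}(G')^2G^{-1}$. Feasibility gives

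$$v_i^TQv_i=\|G'a_i\|^2/s_i(z)^2\le(1-\tau_i)^2.$$

Applying Jensen's inequality in an eigenbasis of $Q$, we find

$$\ln\det Q=\sum_ic_iv_i^T(\ln Q)v_i\le\sum_ic_i\ln(v_i^TQv_i)\le2\sum_ic_i\ln(1-\tau_i).$$

Consequently

$$\begin{aligned}
\psi(f)-\ln\det G'-f(z')&\ge-\sum_ic_i\{\tau_i+\ln(1-\tau_i)\}\\
&=\sum_ic_i\tau_i^2\int_0^1\frac{t\,dt}{1-t\tau_i}\\
&\ge\rho^2\int_0^1\frac{t\,dt}{1+t\rho}=\rho-\ln(1+\rho).\qquad\blacksquare
\end{aligned}$$

**PROPOSITION 2.2.** *Let $z$ be the center for $f$, let $i$ be any index, and put $h=s_i/(2s_i(z))$. Then $\psi(f+h)\le\psi(f)+\ln2$.*

**PROOF.** We have $h(z)=1/2$ and $\|G\nabla h\|\le1/2$. Thus $h(z')\le(1+\rho)/2$ in the notation of Proposition 2.1, and

$$\ln\det G'+f(z')+h(z')\le\psi(f)+\frac{1-\rho}{2}+\ln(1+\rho).$$

The right-hand side is largest at $\rho=1$, where it equals $\psi(f)+\ln2$. ■

**3. Generating a simplex by duality.** A *corner* is a list $h_1,\dots,h_n$ of positive multiples of slacks whose gradients are linearly independent. Given a corner, put

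$$H=[\nabla h_1,\dots,\nabla h_n],\qquad f=\sum_jh_j,\qquad M=\max_Xf,$$

and define the simplex

$$S=\{x: h_j(x)\ge0\text{ for all }j,\ f(x)\le M\}. \tag{6}$$

The linear program defining $M$ has a basic optimal dual solution. This is a vector $\lambda\ge0$, with at most $n$ nonzero components, such that

$$f(x)+\lambda^Ts(x)=M\quad\text{for all }x\in R^n. \tag{7}$$

Thus $S$ has the form (2), with at most $2n$ nonzero entries in $C$. If $I$ indexes the inequalities used by the corner or by $\lambda$, then $|I|\le2n$ and $X\subset X_I\subset S$.

We measure a corner by

$$\theta=\ln|\det H|-\psi(f). \tag{8}$$

**PROPOSITION 3.1.** *Every corner has $\theta\le n\ln(4/e)$. If $\theta\ge-n\ln(4e)$, then*

$$M\le11n,\qquad \psi(f)\le n\ln(44e),\qquad \operatorname{vol}S\le(16e)^n.$$

**PROOF.** Put $\nu=M/n$. Since $h_j\ge0$ on $U$, we have $\|\nabla h_j\|\le h_j(0)$. Hadamard's inequality and the arithmetic-geometric mean inequality give

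$$|\det H|\le(f(0)/n)^n\le\nu^n.$$

With (4), this yields $\theta/n\le\ln(2\nu)-\nu/2$. The right-hand side has its maximum $\ln(4/e)$ at $\nu=2$, and it is less than $-\ln(4e)$ for $\nu\ge11$.

Now let $\theta\ge-n\ln(4e)$. Then $\nu<11$, and $\psi(f)=\ln|\det H|-\theta\le n\ln(44e)$. By (4) again,

$$\ln|\det H|=\theta+\psi(f)\ge n\{\nu/2-\ln(8e)\}.$$

Since $n!\ge(n/e)^n$ and $\nu e^{-\nu/2}\le2/e$, we conclude that

$$\operatorname{vol}S=\frac{M^n}{n!\,|\det H|}\le(8e^2\nu e^{-\nu/2})^n\le(16e)^n.\qquad\blacksquare$$

**3.1. Adding an inequality.** We build a corner by the selection procedure of Dvoretzky and Rogers [8], changing the normalization at every step. Take $c_i$ and $v_i$ from (5) for $f=0$. Then $v_i=a_i/u_i$ and $\sum_ic_iv_i=0$.

Suppose that $n-r$ functions have been chosen, where $1\le r\le n$. Let $z$ be the center for their sum, and let $P$ be the orthogonal projection, of rank $r$, onto the orthogonal complement of their gradients. Then

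$$\sum_ic_i\frac{\|Pa_i\|}{u_i}\ge\sum_ic_i\|Pv_i\|^2=r,\qquad 
\sum_ic_i\frac{s_i(z)}{u_i}=\sum_ic_i(1-v_i^Tz)=n.$$

Hence some $i$ has $\|Pa_i\|/s_i(z)\ge r/n$. We append $h=s_i/(2s_i(z))$ to the list. Its gradient is at distance at least $r/(2n)$ from the span of the earlier gradients, and by Proposition 2.2 the value of $\psi$ increases by at most $\ln2$.

After $n$ steps we have $|\det H|\ge n!/(2n)^n\ge(2e)^{-n}$ and $\psi(f)\le n\ln2$. The resulting corner therefore satisfies

$$\theta\ge-n\ln(4e). \tag{9}$$

**3.2. Exchanging inequalities.** The next step plays the part of the maximum volume simplex in [10] and [1]. Given a corner, let $z$ be the center for $f$, and let $w_1,\dots,w_n$ be the columns of $H^{-T}$. Suppose that

$$|a_i^Tw_j|>8s_i(z) \tag{10}$$

for some $i$ and $j$. Replace $h_j$ by $h=s_i/(2s_i(z))$. This multiplies $|\det H|$ by $|\nabla h^Tw_j|>4$. On $X$, the new sum $f-h_j+h$ is at most $f+h$, so $\psi$ increases by at most $\ln2$. Thus $\theta$ increases by more than $\ln2$.

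Starting from (9), Proposition 3.1 allows a total increase of at most $4n\ln2$. After fewer than $4n$ exchanges, therefore, no pair satisfies (10). This means that $z\pm w_j/8\in X$ for all $j$. Hence the symmetric convex set $(X-z)\cap(z-X)$ contains every $\pm w_j/8$.

For $x\in S$ we have

$$x-z=\sum_j\{h_j(x)-h_j(z)\}w_j,\qquad \sum_j|h_j(x)-h_j(z)|\le f(x)+f(z)\le22n.$$

So $x-z$ lies in $176n$ times this symmetric set. Finally, $U$ contains a cube of side $2/\sqrt n$, and Proposition 3.1 gives $\operatorname{vol}S\le(8e\sqrt n)^n\operatorname{vol}U$. As $8e<22$, we arrive at our first main result.

**THEOREM 3.2.** *Let $X$ in (1) be bounded and full-dimensional, and let $J$ be its largest inscribed ellipsoid. There are an index set $I$ with $|I|\le2n$, a simplex $S\supset X_I$, and a point $z\in X$ such that*

$$\operatorname{vol}S\le(22\sqrt n)^n\operatorname{vol}J\le(22\sqrt n)^n\operatorname{vol}X$$

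*and*

$$S-z\subset176n\,\{(X-z)\cap(z-X)\}.\qquad\blacksquare$$

**4. Using additional inequalities.** Consider a dual vector $\mu\ge0$ with $A\mu=0$. Then $\mu^Ts(x)=u^T\mu$ for all $x$. A negative value would be the certificate of infeasibility sought in [7]. A positive value limits the size of $X$, because

$$\sum_i\mu_i|a_i^T(x-x')|\le\mu^Ts(x)+\mu^Ts(x')=2u^T\mu\quad\text{for }x,x'\in X. \tag{11}$$

We first show that a small subsystem implies such a bound, with a larger constant. We then obtain a suitable $\mu$ from any ellipsoid containing $X$.

**4.1. Shortening a dual proof.** For a convex body $K$ and a vector $v\ne0$, let

$$b_K(v)=\frac{\|v\|\operatorname{vol}_{n-1}(K|v^\perp)}{\operatorname{vol}K},$$

where $K|v^\perp$ is the orthogonal projection of $K$ along $v$. Write $K\ominus L=\{x:x+L\subset K\}$. Adding the segment $[-v,v]$ lengthens each chord of $K$ parallel to $v$ by $2\|v\|$. Subtracting it shortens each such chord by at most this amount. Hence

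$$\operatorname{vol}(K+[-v,v])=\{1+2b_K(v)\}\operatorname{vol}K, \tag{12}$$

and, for $t_i\ge0$,

$$\operatorname{vol}\Big(K\ominus\sum_it_i[-a_i,a_i]\Big)\ge\Big\{1-2\sum_it_ib_K(a_i)\Big\}\operatorname{vol}K. \tag{13}$$

For (13), subtract the segments one at a time. Every intermediate set lies in $K$, so its projections lie in those of $K$.

The idea of following volumes under addition and subtraction of segments is taken from the work of Reis and Rothvoss [15] on $\ell_1$ sparsifiers. The interleaving of two kinds of step below resembles the barrier method of Batson, Spielman, and Srivastava [3]. No result of either paper is needed.

**THEOREM 4.1.** *Let $X$ in (1) be bounded and full-dimensional, let $\mu\ge0$ satisfy $A\mu=0$, and let $k$ be an integer with $1\le k\le n$. There is an index set $I$ with $|I|\le2n+k$ such that*

$$\sum_{i=1}^m\mu_i|a_i^T(x-x')|\le2300\,(n/k)^2\,u^T\mu\quad\text{for all }x,x'\in X_I.$$

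**PROOF.** We may assume $\mu\ne0$. Then $u^T\mu=\mu^Ts(0)>0$, and we scale $\mu$ so that $u^T\mu=n$. Put

$$Y=\sum_i\mu_i[-a_i,a_i],\qquad \sigma=\frac{8en}{k},\qquad \delta=\frac1{4\sigma n}.$$

Choose a corner that maximizes $\theta$. One exists: by Proposition 3.1 and (4), the corners satisfying (9) have bounded coefficients and determinants bounded away from zero, and $\theta$ is continuous. Denote the data of this corner by $H^*$, $f^*$, and $\theta^*$.

We extend the corner to a longer list of positive multiples $h_j$ of slacks. At each stage, $f$ is the sum of the list, $z$ is the center for $f$, and

$$Z=\sum_j[-\nabla h_j,\nabla h_j].$$

We also maintain a convex body $K$, symmetric about the origin. Initially $K=Z$, so that

$$\operatorname{vol}K=V:=2^n|\det H^*|=2^n\exp\{\theta^*+\psi(f^*)\}.$$

Each step is of one of two kinds.

*Addition.* If $b_K(a_i)>\sigma s_i(z)$ for some $i$, append $h=s_i/(2s_i(z))$ to the list and replace $K$ by $K+[-\nabla h,\nabla h]$. By (12), the volume of $K$ is multiplied by more than $\sigma$. By Proposition 2.2, $\psi(f)$ increases by at most $\ln2$.

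*Subtraction.* Otherwise, replace $K$ by $K\ominus\delta Y$. In this case

$$2\delta\sum_i\mu_ib_K(a_i)\le2\delta\sigma\mu^Ts(z)=\tfrac12,$$

so by (13) at least half of the volume remains.

Both steps preserve the symmetry of $K$ and the inclusion

$$K+q\delta Y\subset Z, \tag{14}$$

where $q$ is the number of subtractions so far. We stop as soon as $k$ steps of one kind have been made.

Suppose that we stop with $k$ additions. Then $q<k$, and

$$\operatorname{vol}Z\ge\operatorname{vol}K>(\sigma/2)^kV=(4en/k)^kV. \tag{15}$$

On the other hand, the volume of the zonotope $Z$ is $2^n$ times the sum of the absolute determinants formed from $n$ of the $n+k$ gradients. Every nonzero determinant belongs to a corner whose sum is at most $f$ on $X$. By the maximality of $\theta^*$, its absolute value is at most

$$\exp\{\theta^*+\psi(f)\}\le2^k\exp\{\theta^*+\psi(f^*)\}.$$

Therefore

$$\operatorname{vol}Z\le2^k\binom{n+k}{k}V\le(4en/k)^kV,$$

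which contradicts (15).

Hence we stop with $k$ subtractions and fewer than $k$ additions. Since $0\in K$, (14) gives $k\delta Y\subset Z$. In terms of support functions,

$$\frac{k^2}{32en^2}\sum_i\mu_i|a_i^Tw|\le\sum_j|\nabla h_j^Tw|\quad\text{for all }w\in R^n. \tag{16}$$

Let $M=\max_Xf$. By (4) and Proposition 3.1,

$$M\le2\{\psi(f^*)+k\ln2+n\ln2\}\le2n\ln(176e)<13n.$$

As in (7), at most $n$ of the original inequalities imply $f\le M$. Let $I$ index these and the inequalities in the list. Then $|I|\le2n+k$, and for $x,x'\in X_I$,

$$\sum_j|h_j(x)-h_j(x')|\le f(x)+f(x')\le26n.$$

Now apply (16) with $w=x-x'$, and note that $26\cdot32e<2300$. ■

**4.2. The dual vector of an ellipsoid.** Let $E$ be an ellipsoid containing $X$. Theorem 4.1 is affinely invariant, so we may now choose coordinates in which $E$ is the unit ball.

For each $v\in\{-1,1\}^n$, the inequality $v^Tx\le\sqrt n$ holds on $X$. By duality there is $\lambda(v)\ge0$ with $A\lambda(v)=v$ and $u^T\lambda(v)\le\sqrt n$. Let $\mu$ be the average of these $2^n$ vectors. Then $A\mu=0$, $u^T\mu\le\sqrt n$, and

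$$\sum_i\mu_i|a_i^Tw|\ge2^{-n}\sum_v|v^Tw|\ge\|w\|/\sqrt3.$$

The last step follows from Hölder's inequality, since $v^Tw$ has second moment $\|w\|^2$ and fourth moment at most $3\|w\|^4$.

Theorem 4.1 now gives a set $X_I$ of diameter at most $2300\sqrt3\,(n/k)^2\sqrt n$, where $2300\sqrt3<3990$. This set meets $E$, so its points have norm at most $4000(n/k)^2\sqrt n$. To compare diameters in the original coordinates, take for $E$ a ball of radius $\operatorname{diam}X$ about a point of $X$. This proves our second main result.

**THEOREM 4.2.** *Let $X$ in (1) be bounded and full-dimensional, let $k$ be an integer with $1\le k\le n$, and put $\kappa=4000(n/k)^2\sqrt n$. For every ellipsoid $E\supset X$, with center $y$, there is an index set $I$ with $|I|\le2n+k$ such that*

$$X_I-y\subset\kappa(E-y).$$

*There is also an index set $I$ with $|I|\le2n+k$ and $\operatorname{diam}X_I\le\kappa\operatorname{diam}X$.* ■

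**5. The algorithm.** The simplex of Theorem 3.2 is produced as follows. We assume exact arithmetic and exact solutions of the subproblems.

**Initialization.** Solve (3) with $f=0$, and transform the resulting ellipsoid into $U$. For $j=1,\dots,n$, let $z$ be the center for $h_1+\dots+h_{j-1}$, and let $P$ project onto the orthogonal complement of the gradients of these functions. Choose $i$ to maximize $\|Pa_i\|/s_i(z)$, and set $h_j=s_i/(2s_i(z))$.

**Iteration.** Compute the center $z$ for $f=\sum_jh_j$ and the columns $w_j$ of $H^{-T}$. If some pair $(i,j)$ satisfies (10), replace $h_j$ by $s_i/(2s_i(z))$ and iterate again.

**Termination.** Maximize $f$ over $X$, obtaining $M$ and a basic optimal dual vector $\lambda$. Return the corner, $M$, $\lambda$, and $z$.

By §3, the method solves at most $5n$ convex programs of the form (3) and one linear program, whatever the number of inequalities and the size of their coefficients. The skeptic need not repeat this work. Identity (7) shows that $X\subset S$ using at most $2n$ inequalities. A skeptic who also doubts that $S$ is a close fit can test the $2n$ points $z\pm w_j/8$ for feasibility.

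**6. Discussion.** The quantitative Helly problem is usually posed for general convex sets. Our bounds carry over with the same constants.

**COROLLARY 6.1.** *Let finitely many closed convex sets in $R^n$ have a bounded intersection $F$ with nonempty interior. Then at most $2n$ of them have an intersection $F'$ such that, for some $z\in F$,*

$$\operatorname{vol}F'\le(22\sqrt n)^n\operatorname{vol}F,\qquad F'-z\subset176n\,\{(F-z)\cap(z-F)\}.$$

*For each integer $k$ with $1\le k\le n$, at most $2n+k$ of them have an intersection of diameter at most $4000(n/k)^2\sqrt n\operatorname{diam}F$.*

**PROOF.** Place the origin in the interior of $F$, and let $\eta>0$. Each boundary point of $(1+\eta)F$ lies outside a closed half-space that contains one of the given sets. By compactness, finitely many such half-spaces exclude the whole boundary. They define a polytope $X$ with $F\subset X\subset(1+\eta)F$.

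Apply Theorem 3.2 or 4.2 to $X$, and replace each selected half-space by a given set that it contains. Then let $\eta\to0$ along a sequence for which the selected subfamily is fixed and, in the first case, $z$ converges. ■

By polarity we obtain a quantitative form of Steinitz's theorem. For $2n$ points, Ivanov and Naszódi [11] obtained a radius of order $n^{-2}$.

**COROLLARY 6.2.** *Let the convex hull of a finite set $W\subset R^n$ contain $U$. Then the convex hull of at most $2n$ points of $W$ contains $U/(352n)$. For each integer $k$ with $1\le k\le n$, the convex hull of at most $2n+k$ points of $W$ contains $(k/n)^2U/(4000\sqrt n)$.*

**PROOF.** The polytope $X=\{x:w^Tx\le1\text{ for all }w\in W\setminus\{0\}\}$ lies in $U$ and has the origin in its interior. Theorem 3.2 gives a set $X_I$ of diameter at most $352n$, so $X_I\subset352nU$. Theorem 4.2 gives a set $X_I\subset\kappa U$. The polar of $X_I$ is the convex hull of the selected points and the origin. The origin is interior to this hull, so it can be omitted. ■

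Two questions remain. First, the proof of Theorem 4.2 uses a globally optimal corner and volumes of projections, and does not give an efficient algorithm. Second, for exactly $2n$ inequalities we have only placed the worst ratio of Euclidean diameters between the orders $\sqrt n$ and $n$. Our argument uses the $n$ inequalities in the support of $\lambda$ solely to bound $f$. One could hope to settle the conjecture of [2] by making them also do the work of the $k$ additions in §4.

**Appendix.** We show that the orders of our bounds cannot be improved, even if $3n$ inequalities are allowed.

The lower bounds for volume and diameter are known (see [14] and [2]); here is a short proof. Let $X$ be a polytope with $U\subset X\subset2U$, and let $|I|\le3n$. Then $X_I$ contains an intersection of at most $3n$ slabs $\{x:|v^Tx|\le1\}$ with $\|v\|=1$. Each slab has standard Gaussian measure greater than $2/3$. By Šidák's inequality [16], the Gaussian measure of an intersection of slabs symmetric about the origin is at least the product of their measures. Hence

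$$\operatorname{vol}X_I\ge(2\pi)^{n/2}(2/3)^{3n}.$$

Since $\operatorname{vol}U\le(2\pi e/n)^{n/2}$, it follows that

$$\operatorname{vol}X_I\ge(\sqrt n/12)^n\operatorname{vol}(2U)\ge(\sqrt n/12)^n\operatorname{vol}X.$$

The isodiametric inequality then gives $\operatorname{diam}X_I\ge(\sqrt n/12)\operatorname{diam}X$.

For the inclusion $X_I-z\subset\alpha(z-X)$, a simplex requires $\alpha\ge n$ even when $X_I=X$.

Finally, consider the inclusion $X_I-z\subset\alpha(X-z)$, with $z\in X$ arbitrary and $\alpha\ge1$. (Related lower bounds with a prescribed center are given by Huang and Rudelson [9].) Let $n=3p-1$, and let $T$ consist of twelve equally spaced unit vectors in the plane. Use variables $t_l\in R$ and $y_l\in R^2$ for $l=1,\dots,p$. In the hyperplane $\sum_lt_l=1$, define $X$ by

$$w^Ty_l\le t_l\quad\text{for all }w\in T\text{ and }l=1,\dots,p.$$

There are $p$ blocks of twelve inequalities. If $|I|\le3n<9p$, then more than $p/4$ blocks have an inequality missing from $I$.

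Suppose that block $l$ lacks the inequality for $w$, and put $g=t_l-w^Ty_l$. The point with $t_l=1$, $y_l=2w/\sqrt3$, and all other variables zero lies in $X_I$ and has $g<-1/7$. The inclusion therefore forces $(\alpha-1)g(z)\ge1/7$. Since $-w\in T$, we have $g(z)\le2t_l(z)$. The numbers $t_l(z)$ are nonnegative and sum to one, so summing over the incomplete blocks gives $2(\alpha-1)\ge p/28$. Thus $\alpha>n/168$.
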